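\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{\bfseries A Short Proof of the Critical Noise Theorem for Hegselmann-Krause Opinion Dynamics on $[0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Su, Chen and Hong on the critical noise strength of the Hegselmann-Krause (HK) model with opinions in $[0,1]$ and confidence threshold $\epsilon$. Nonzero i.i.d.\ noise bounded by $\epsilon/2$ almost surely produces quasi-consensus in finite time. If instead the noise exceeds $\epsilon/2$ in each direction with positive probability, then for at least two agents and $\epsilon<1$ the opinions almost surely span the whole interval infinitely often. Both statements follow from the recurrence of a fixed noise pattern, which begins by driving all opinions to one endpoint. No moment or density condition is needed. The method also proves the two theorems of Su, Chen and Hong for independent noise with uniform lower bounds on its tail probabilities.
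\end{abstract}

\section{Introduction}

A basic question about a multi-agent system is whether local interaction brings the agents to agreement. In opinion dynamics it is often asked of the bounded confidence models \cite{Deffuant2000,HK2002}, in which an agent ignores opinions that are far from its own. In the Hegselmann-Krause (HK) model \cite{Krause2000,HK2002}, every agent moves to the average of the opinions within distance $\epsilon$ of its own, and the group may freeze into several clusters \cite{Blondel2009}.

The effect of randomness on these clusters was first explored largely by simulation \cite{Mas2010,Pineda2013}. For additive noise and opinions confined to $[0,1]$, Su, Chen and Hong \cite{SCH} identified $\epsilon/2$ as the critical noise strength for quasi-consensus. Below this value, their proof pushes each agent toward the current midpoint of the group. Above it, they assume $\epsilon\le 1/3$, compare the system with an unconstrained one, and apply the law of the iterated logarithm. This gives random times at which the group is far enough from the endpoints to be split.

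Several later papers return to the problem. Chen, Su, Ding and Hong \cite{CSDH} allow unequal thresholds and correlated noise. For equal thresholds below $1$, they show that above the critical value the upper limit of the largest opinion difference is $1$. They use robust reachability for an auxiliary control system, and they need bounded noise with a density bounded below. Su, Chen, Yu and Chen \cite{SCYC} let only some agents receive noise, and Su, Jiang, Yu and Chen \cite{SJYC} treat small noise in higher dimensions; both select the favorable noise according to the current state. The shortest earlier argument we know for large noise is that of \cite[Theorem 3.8]{SCYC}, which is stated without the restriction $\epsilon\le1/3$. It rests on a one-step splitting estimate that fails at the endpoints (see Section \ref{sec:example}).

The contribution of this paper is a proof that makes use of the endpoints instead of avoiding them. A long run of noise in one direction puts all opinions exactly at an endpoint, whatever the state was before. The favorable noise can therefore be written down in advance. For small noise the pattern is just this run. For large i.i.d.\ noise it is: all agents down, then all agents up once, then one agent up and the rest down. Occurrences of a fixed pattern in disjoint time windows are independent, so we need no conditioning on the state, stopping time, auxiliary system or random walk estimate.

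Some ingredients are inherited. The invariance of a tight cluster under small noise and the use of favorable blocks of noise come from \cite{SCH}. Treating noise as a control input is the method of Chen \cite{Chen2017}. Steering opinions to opposite endpoints appears in \cite{CSDH} and, for asynchronous updates, in \cite{SWCS}. An input that erases the state is familiar from automata theory as a reset word. What we add is the use of such a reset in both halves of the theorem, and the two-step split that follows it.

Section \ref{sec:model} recalls the model, and Section \ref{sec:critical} states the theorem for i.i.d.\ noise. Sections \ref{sec:suff} and \ref{sec:nece} prove its two halves for independent noise. Section \ref{sec:example} works through an example, and Section \ref{sec:concl} concludes.

\section{HK Models}\label{sec:model}

Let $\V=\{1,\dots,n\}$ be the set of agents, $x_i(t)\in[0,1]$ the opinion of agent $i$ at time $t$, and $\epsilon\in(0,1]$ the confidence threshold. The neighbor set and the local average of agent $i$ are
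\[
\mathcal N_i(t)=\{j\in\V: |x_j(t)-x_i(t)|\le\epsilon\},\qquad
\tilde x_i(t)=\frac{1}{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t).
\]
The noise-free HK model is $x_i(t+1)=\tilde x_i(t)$. The noisy model of \cite{SCH} adds real random variables $\xi_i(t)$ and truncates the result:
\begin{equation}\label{model}
x_i(t+1)=\Pi\big(\tilde x_i(t)+\xi_i(t+1)\big),\qquad \Pi(y)=\min\{1,\max\{0,y\}\}.
\end{equation}
Throughout, the initial state $x(0)\in[0,1]^n$ is arbitrary. Replacing every $x_i$ by $1-x_i$ and every $\xi_i$ by $-\xi_i$ preserves \eqref{model} and all distances between opinions. We call this symmetry \emph{reflection}.

\section{Critical Noise for Quasi-Consensus}\label{sec:critical}

We use the notion of agreement introduced in \cite{SCH}.

\begin{defn}
Put
\[
d_\V(t)=\max_{i,j\in\V}|x_i(t)-x_j(t)|,\qquad d_\V=\limsup_{t\to\infty}d_\V(t),
\]
and $T=\inf\{t: d_\V(s)\le\epsilon\text{ for all }s\ge t\}$. System \eqref{model} \emph{reaches quasi-consensus} if $d_\V\le\epsilon$, and does so \emph{in finite time} if $T<\infty$.
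\end{defn}

\begin{thm}\label{main}
Let the noises $\xi_i(t)$, $i\in\V$, $t\ge1$, be independent copies of a real random variable $\xi$.

\noindent(i) If $P\{|\xi|\le\epsilon/2\}=1$ and $P\{\xi\ne0\}>0$, then almost surely (a.s.) system \eqref{model} reaches quasi-consensus in finite time.

\noindent(ii) If $n\ge2$, $\epsilon<1$, $P\{\xi>\epsilon/2\}>0$ and $P\{\xi<-\epsilon/2\}>0$, then $d_\V=1$ a.s. In particular, quasi-consensus has probability zero.
\end{thm}

\begin{proof}
In (i), after a reflection if necessary, $P\{\xi\ge a\}>0$ for some $a>0$, so Theorem \ref{suff} applies. Part (ii) is the i.i.d.\ case of Theorem \ref{nece}.
\end{proof}

\begin{rem}
Theorem \ref{main} contains \cite[Theorem 3.2]{SCH}, which assumes that $\xi$ is non-degenerate with mean zero and finite variance, and in (ii) that $\epsilon\le1/3$. An extension to $\epsilon<1$ for suitably chosen noise is anticipated in \cite[Remark 3.4]{SCH}. The condition $n\ge2$ is tacit there. It cannot be dropped, nor can $\epsilon<1$, because $d_\V\le\epsilon$ always holds when $n=1$ or $\epsilon=1$.
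\end{rem}

\begin{rem}
The arguments for large noise in \cite{SCH,SCYC} aim to show that $d_\V(t)>\epsilon$ infinitely often. By itself this gives only $d_\V\ge\epsilon$. The conclusion $d_\V=1$ supplies the strict inequality that the definition requires.
\end{rem}

\section{A Sufficient Condition for Quasi-Consensus}\label{sec:suff}

The following result contains \cite[Theorem 4.1]{SCH}, which also assumes a lower bound on $P\{\xi_i(t)\le-a\}$.

\begin{thm}\label{suff}
Let the noises be independent. Suppose there are $a,p>0$ such that, for all $i$ and $t$, $|\xi_i(t)|\le\epsilon/2$ a.s.\ and $P\{\xi_i(t)\ge a\}\ge p$. Then a.s.\ system \eqref{model} reaches quasi-consensus in finite time.
\end{thm}

One deterministic lemma serves both this section and the next.

\begin{lem}\label{push}
Let $a>0$ and $L=\lceil1/a\rceil$. Partition $\V$ into sets $A$ and $B$, one of which may be empty, and suppose that
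\begin{equation}\label{gap}
x_i(t)-x_j(t)>\epsilon\qquad\text{for all }i\in A,\ j\in B.
\end{equation}
If at times $t+1,\dots,t+L$ the noise is at least $a$ on $A$ and at most $-a$ on $B$, then $x(t+L)$ equals $1$ on $A$ and $0$ on $B$.
\end{lem}

\begin{proof}
By \eqref{gap}, each agent averages only over members of its own set. So in one step the smallest opinion in $A$ rises by at least $a$ or ends at $1$, and the largest opinion in $B$ falls by at least $a$ or ends at $0$. In particular \eqref{gap} persists. Repeat this $L$ times and use $La\ge1$.
\end{proof}

When $A$ or $B$ is empty, \eqref{gap} is vacuous, and the lemma applies to every state.

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{suff}}]
If $d_\V(t)\le\epsilon$, all agents have the same local average. Since $\Pi$ does not increase distances, a.s.
\[
d_\V(t+1)\le\max_{i,j}|\xi_i(t+1)-\xi_j(t+1)|\le\epsilon .
\]
It is therefore enough to have $d_\V(t)\le\epsilon$ once. Cut time into blocks of length $L=\lceil1/a\rceil$. Independently for each block, all its noises are at least $a$ with probability at least $p^{nL}$. By Lemma \ref{push} with $A=\V$, such a block ends with all opinions equal to $1$. Hence $P\{T>kL\}\le(1-p^{nL})^k\to0$ as $k\to\infty$.
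\end{proof}

\section{A Necessary Condition for Quasi-Consensus}\label{sec:nece}

The next result contains \cite[Theorem 5.1]{SCH}. That theorem assumes in addition that $\epsilon\le1/3$, and that the noises have mean zero and are either bounded or i.i.d.\ with finite variance.

\begin{thm}\label{nece}
Let $n\ge2$ and $\epsilon\in(0,1)$, and let the noises be independent. Suppose there is $q>0$ such that $P\{\xi_i(t)>\epsilon/2\}\ge q$ and $P\{\xi_i(t)<-\epsilon/2\}\ge q$ for all $i$ and $t$. Then a.s.\ $d_\V(t)=1$ for infinitely many $t$.
\end{thm}

Write $h=\epsilon/2$ and $L=\lceil1/h\rceil$; Lemma \ref{push} will be used with $a=h$. The only other tool is the second Borel-Cantelli lemma: if independent events have probabilities with infinite sum, then a.s.\ infinitely many of them occur. We begin with the i.i.d.\ case, which completes the proof of Theorem \ref{main}.

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{nece} for i.i.d.\ noise}]
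Let $u$ be a median of $\xi$ given $\xi>h$, and let $v$ be a median of $-\xi$ given $-\xi>h$. By reflection we may assume $h<u\le v$. Call a noise value \emph{up} if it lies in $(h,u]$, and \emph{down} if it is at most $-u$. Each has probability at least $q/2$. For $t\ge L+2$, let $E_t$ be the event that the noise follows the pattern
\[
\begin{array}{l|ccc}
\text{times} & t-L-1,\dots,t-2 & \quad t-1\quad & t,\dots,t+L\\ \hline
\text{agent }1 & \text{down} & \text{up} & \text{up}\\
\text{other agents} & \text{down} & \text{up} & \text{down}
\end{array}
\]
On $E_t$, all opinions are $0$ at time $t-2$, by Lemma \ref{push}. At time $t-1$ all opinions, and hence all local averages, lie in $(h,u]$. An up step from this interval ends above $2h=\epsilon$, as $\epsilon<1$, and a down step ends at $0$. Thus $x_1(t)>\epsilon$ and $x_j(t)=0$ for $j\ne1$. Lemma \ref{push} with $A=\{1\}$ now gives $d_\V(t+L)=1$.

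Each $E_t$ has probability at least $(q/2)^{n(2L+2)}$, and events $E_t$ with disjoint time windows are independent. So a.s.\ infinitely many of them occur.
\end{proof}

When the laws vary with $i$ and $t$, a down step may be too small to undo the preceding up step. We then split off the agent that has the largest median.

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{nece} in general}]
For each $t$, choose a median of each of the $2n$ laws of $\pm\xi_i(t)$ given $\pm\xi_i(t)>h$, and let $r(t)>h$ be the largest one. Put $w=\min\{h,1-\epsilon\}>0$. A positive sequence cannot drop by $w$ or more at all but finitely many steps, so $r(t-1)<r(t)+w$ for infinitely many $t\ge L+2$. Fix such a $t$. Reflecting the construction below if necessary, we may assume that $P\{\xi_k(t)\le-r(t)\}\ge q/2$ for some agent $k$.

We define $E_t$ by conditions on individual noises, each of probability at least $q/2$. The conditions before time $t$ ensure that at time $t-1$ all agents have the same local average $m$, with
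\begin{equation}\label{window}
h<m<r(t)+1-\epsilon .
\end{equation}
\begin{itemize}
\item If $r(t)>\epsilon$, require all noises to exceed $h$ at times $t-L,\dots,t-1$. By Lemma \ref{push}, all opinions then equal $m=1$.
\item If $r(t)\le\epsilon$, require all noises to be below $-h$ at times $t-L-1,\dots,t-2$, and in $(h,r(t-1)]$ at time $t-1$. Then $x(t-2)=0$, and all opinions at time $t-1$ lie in $(h,r(t)+w)$, an interval of length at most $\epsilon$.
\end{itemize}
At time $t$, require $\xi_k(t)\le-r(t)$, and $\xi_i(t)>h$ for $i\ne k$. By \eqref{window}, for every $i\ne k$,
\begin{align*}
x_i(t)-x_k(t)&=\min\{1,m+\xi_i(t)\}-\max\{0,m+\xi_k(t)\}\\
&=\min\{1,\ m+\xi_i(t),\ 1-m-\xi_k(t),\ \xi_i(t)-\xi_k(t)\}>\epsilon .
\end{align*}
At times $t+1,\dots,t+L$, require $\xi_k<-h$, and $\xi_i>h$ for $i\ne k$. Lemma \ref{push} with $B=\{k\}$ gives $d_\V(t+L)=1$ on $E_t$.

The choices of $t$, $k$, the sign and the case depend only on the laws of the noises. As before, $P(E_t)\ge(q/2)^{n(2L+2)}$, and we conclude by taking infinitely many such $t$ with disjoint windows $[t-L-1,t+L]$.
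\end{proof}

\section{An Example}\label{sec:example}

Take $n=3$, $\epsilon=1/3$, and i.i.d.\ noise equal to $\pm1/4$ with probability $q=1/2$ each. Four steps with all noises negative lead from any state to $(0,0,0)$. The rest of the pattern of Section \ref{sec:nece} gives
\[
(0,0,0)\xrightarrow{+++}\big(\tfrac14,\tfrac14,\tfrac14\big)
\xrightarrow{+--}\big(\tfrac12,0,0\big)
\xrightarrow{+--}\big(\tfrac34,0,0\big)
\xrightarrow{+--}(1,0,0).
\]
The example also shows why the split takes two steps. If $x(t)=(0,0,0)$, then $d_\V(t+1)\le1/4<\epsilon$ for every value of the noise. So the one-step bound $P\{d_\V(t+1)>\epsilon\}\ge q^2$, used in the proof of \cite[Theorem 3.8]{SCYC}, does not hold from every state of the truncated model.

\section{Conclusions}\label{sec:concl}

The critical noise theorem of \cite{SCH}, together with its versions for independent noise, follows from Lemma \ref{push} and the recurrence of fixed noise patterns. The same proof removes the assumptions on the mean and variance, and its large-noise part covers every $\epsilon<1$ for $n\ge2$. The argument needs the endpoints of the interval and noise on every agent, so it does not replace the analysis of the model on the whole line \cite{SGCC} or with noise on only some agents \cite{SCYC}.

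\end{document}
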